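\documentclass[10pt,draftcls,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{array}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Rz}{\mathcal{R}}
\newcommand{\Dr}{\mathcal{D}_{\mathcal{R}}}
\newcommand{\Reg}{\mathbf{Reg}^d}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Online Optimization: A Short Proof of the\\ Adaptive Dynamic Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jadbabaie, Rakhlin, Shahrampour and Sridharan stated a dynamic regret bound that adapts, without prior knowledge, to the accuracy of gradient predictions, the movement of the minimizers and the variation of the losses. We prove a stronger bound under the same assumptions and feedback. The learner takes one optimistic step from the previous minimizer, and the analysis consists of the triangle inequality, two telescoping sums and the Cauchy--Schwarz inequality. Some change of algorithm is unavoidable: we give linear losses on which the original method has regret $\Omega(T^{5/6})$, while its stated bound is $\tO(T^{2/3})$. We also show that removing the doubling from that method repairs it.
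\end{abstract}

\section{Introduction}

Online convex optimization is a game of $T$ rounds between a {\it learner} and {\it nature}. In round $t$ the learner commits to a point $x_t$ of a convex set $\X\subset\mathbb{R}^d$, is shown a convex loss $f_t$, and pays $f_t(x_t)$. With $x_t^*$ a minimizer of $f_t$ on $\X$, the {\it dynamic regret} is
\begin{align*}
\Reg_T\triangleq\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).
\end{align*}
It can be linear in $T$, so guarantees must depend on the difficulty of the instance. Three standard measures of difficulty are the {\it regularity} of the minimizers \cite{zinkevich}, the {\it deviation} of the gradients from predictions $M_t$ available before each round \cite{rs}, and the {\it temporal variability} of the losses \cite{besbes}:
\begin{align*}
C_T\triangleq\sum_{t=1}^T\norm{x_t^*-x_{t-1}^*},\quad
D_T\triangleq\sum_{t=1}^T\norm{\nabla f_t(x_t)-M_t}_*^2,\quad
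V_T\triangleq\sum_{t=1}^T\sup_{x\in\X}|f_t(x)-f_{t-1}(x)|.
\end{align*}
The main theorem of Jadbabaie {\it et al.} \cite[Theorem 3]{jrss} asserts that a learner who knows none of these in advance can guarantee
\begin{align}\label{target}
\Reg_T\le\tO\Big(\sqrt{D_T+1}\Big)+\tO\Big(\min\Big\{\sqrt{(D_T+1)C_T},\ (D_T+1)^{1/3}T^{1/3}V_T^{1/3}\Big\}\Big),
\end{align}
where $\tO$ suppresses a factor $\log T$. Their learner, {\it Adaptive Optimistic Mirror Descent} ({\bf AOMD}), applies a doubling trick to {\it Optimistic Mirror Descent} ({\bf OMD}) \cite{rs}.

Our main contribution is a short proof of \eqref{target}, with no logarithmic factor and with a smaller minimum (Lemma~\ref{step} and Theorem~\ref{main}). The starting point is that {\bf AOMD} computes every minimizer, but uses it only to tune a step size. If the learner instead starts each round {\it from} the previous minimizer, the regret of each round can be bounded separately, and all that remains is to tune one scalar.

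Our second contribution concerns {\bf AOMD} itself. Read literally as a statement about that algorithm, \cite[Theorem 3]{jrss} is false (Proposition~\ref{counter}), so every proof of \eqref{target} has to alter the learner. For readers who want to stay close to the original, Theorem~\ref{repair} proves \eqref{target} for {\bf AOMD} with the doubling removed. The proof of Theorem~\ref{main} uses neither of these two results.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

The set $\X$ is closed and convex, with diameter at most $\rho>0$ in a norm $\norm{\cdot}$ whose dual is $\norm{\cdot}_*$. Let $\nabla_t=\nabla f_t(x_t)$, which may be any subgradient, and let $(z)_+=\max\{z,0\}$. We put
\begin{align*}
c_t\triangleq\norm{x_t^*-x_{t-1}^*},\qquad
e_t\triangleq\norm{\nabla_t-M_t}_*,\qquad
v_t\triangleq\sup_{x\in\X}|f_t(x)-f_{t-1}(x)|,
\end{align*}
so that $C_T$, $D_T$ and $V_T$ are the sums of $c_t$, $e_t^2$ and $v_t$. We set $f_0=f_1$ and $x_0^*=x_1^*$; any other convention can only increase $C_T$ and $V_T$. As in \cite{jrss}, the predictions are arbitrary, $D_T$ is measured at the learner's own actions, and the learner can compute $\nabla_t$, $x_t^*$ and $v_t$ after round $t$.

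The setting of \cite{jrss} also includes a bound on $|f_t|$ and a $1$-strongly convex function $\Rz$ whose Bregman divergence satisfies
\begin{align}\label{bregman}
\Dr(x,y)\le R^2,\qquad \Dr(x,z)-\Dr(y,z)\le\gamma\norm{x-y}\qquad\text{for all }x,y,z\in\X,
\end{align}
where $R$ is their $R_{\max}$. Since $\Dr(x,y)\ge\frac12\norm{x-y}^2$, one may then take $\rho=\sqrt2R$. Section~\ref{results} uses nothing else from these assumptions.

\subsection{Comparison with Existing Proofs}

The table lists the closest results and the tools behind them.
\begin{center}
\begin{tabular}{|c|c|p{5.6cm}|}
\hline
Reference & Regret rate & Ingredients\\ \hline
\cite{jrss} & \eqref{target}, but see Proposition~\ref{counter} & {\bf OMD} against moving comparators, batching, doubling\\ \hline
\cite{zzz} & \eqref{target} & {\bf OMD} against moving comparators, an ensemble of step sizes, optimistic Hedge\\ \hline
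\cite{co} & $\tO\big(\min\{\sqrt{T(1+C_T)},V_T\}\big)$ & implicit mirror descent, with doubling or a combination of learners\\ \hline
Theorem~\ref{main} & $\mathcal{O}\big(\sqrt{D_T}+\min\{\sqrt{D_TC_T},V_T\}\big)$ & one inequality per round, one scalar recursion\\ \hline
\end{tabular}
\end{center}
The simplest earlier route to \eqref{target} that we know is that of Zhang, Zhao and Zhou \cite{zzz}. They too replace {\bf AOMD} by another learner, so our counterexample does not apply to their result. Campolongo and Orabona \cite{co} obtain the term $V_T$ inside the minimum, but do not use predictions. Optimistic methods tuned by the observed path length, without doubling, appear in \cite{scroccaro,mhaisen}. Their bounds carry an extra term because the ideal step size is not monotone. Our main proof does not need monotonicity.

Some of our ingredients are borrowed. The regret $\mathcal{O}(1+V_T)$ of the greedy rule $x_t=x_{t-1}^*$ is noted in \cite{jrss} and proved in \cite{co}. The regularized step along $M_t$ comes from \cite{rs}. Tuning a parameter so that two running costs stay balanced is the principle behind AdaHedge \cite{adahedge}, and telescoping its square is the usual drift argument for queues \cite{neely}. We have not seen the combination below, or its tuning rule, in earlier work.

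\section{Main Results}\label{results}

\subsection{An Optimistic Step from the Previous Minimizer}

Given a price $\lambda_t\ge0$ per unit of distance, the learner plays
\begin{align}\label{action}
x_t\in\argmin_{x\in\X}\Big\{\inner{M_t,x}+\lambda_t\norm{x-x_{t-1}^*}\Big\}.
\end{align}
The penalty is the norm itself, so the triangle inequality can do the work usually done by Bregman divergences.

\begin{lemma}\label{step}
Let $a_t\triangleq\min\{\lambda_tc_t,\,v_t\}$. The action \eqref{action} satisfies
\begin{align*}
f_t(x_t)-f_t(x_t^*)\le\rho\,(e_t-\lambda_t)_++2a_t.
\end{align*}
\end{lemma}

The first term is the cost of a price that is too low, which lets a wrong prediction move the learner. The second is the cost of a price that is too high, which holds the learner near an outdated minimizer.

\subsection{The Optimistic Greedy Algorithm}

Algorithm~\ref{alg} raises the price in proportion to the first cost and lowers it in proportion to the second. Its only parameter is $\rho$. Since $\lambda_1=0$, its first action does not depend on $x_0^*$.

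\begin{algorithm}[h]
\caption{Optimistic Greedy}\label{alg}
\begin{algorithmic}
\STATE Set $\lambda_1=0$
\FOR{$t=1,2,\ldots$}
\STATE Play $x_t$ according to \eqref{action} and observe $f_t$
\STATE Set $a_t=\min\{\lambda_tc_t,\,v_t\}$ and $\lambda_{t+1}=\max\{\lambda_t,e_t\}-a_t/\rho$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
For every $T$, Algorithm~\ref{alg} satisfies
\begin{align}
\Reg_T&\le\rho\sqrt{D_T}+3\min\Big\{\sqrt{\rho D_TC_T},\ V_T\Big\}\label{strong}\\
&\le\rho\sqrt{D_T}+3\min\Big\{\sqrt{\rho D_TC_T},\ \big(\rho^2D_TTV_T\big)^{1/3}\Big\}.\label{weak}
\end{align}
In particular, \eqref{target} holds under the assumptions of \cite{jrss}, with no logarithmic factor.
\end{theorem}

We add two remarks.
\begin{itemize}
\item The proof gives $\rho\lambda_{T+1}$ as the first term, and $\lambda_{T+1}\le\max_{t\le T}e_t$. With bounded prediction errors the regret is therefore $\mathcal{O}(1+V_T)$, even when $D_T$ is of order $T$.
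\item Computing $v_t$ is a non-convex problem in general, a drawback of {\bf AOMD} raised in \cite{zzz}. Here it can be avoided. The proof is unchanged if $v_t$ in the definition of $a_t$ is replaced by $\frac12\big(f_t(x_{t-1}^*)-f_t(x_t^*)\big)$, which lies in $[0,v_t]$ by \eqref{stale} below.
\end{itemize}

\section{Adaptive Optimistic Mirror Descent Revisited}

\subsection{A Counterexample}

Assume \eqref{bregman}. The {\bf AOMD} algorithm of \cite{jrss} performs the updates
\begin{align}\label{omd}
x_t\in\argmin_{x\in\X}\big\{\inner{M_t,x}+\eta_t^{-1}\Dr(x,\hat x_{t-1})\big\},\qquad
\hat x_t\in\argmin_{x\in\X}\big\{\inner{\nabla_t,x}+\eta_t^{-1}\Dr(x,\hat x_{t-1})\big\}.
\end{align}
It runs in epochs, and epoch $i$ has the scale $L_i=3R\,2^{i-1}$. Counters $\Delta,C,V,D$ accumulate $1,c_t,v_t,e_t^2$ over the current epoch, starting from $0,0,0,1$. After round $t$ of epoch $i$, the algorithm sets $\eta_{t+1}=L_i/\big(\sqrt D+\sqrt{D-e_t^2}\big)$, and it ends the epoch if
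\begin{align}\label{test}
L_i^2<\gamma\min\big\{C,\ (\Delta V)^{2/3}D^{-1/3}\big\}+4R^2.
\end{align}

The proof in \cite{jrss} bounds $L_i\sqrt D$ by applying \eqref{test} at the end of every epoch. The final epoch, however, need not satisfy \eqref{test}. It can inherit a large scale from a period of accurate predictions and keep that scale while $D$ grows. The next result shows that this gap cannot be closed.

\begin{proposition}\label{counter}
Let $\X=[0,1]$ and $\Rz(x)=x^2/2$, with $R^2=1/2$ and $\gamma=1$. Let $T=2n$ and
\begin{align*}
f_t(x)=(-1)^tx/n,\quad M_t=0\quad(t\le n),\qquad\qquad f_t(x)=x,\quad M_t=-1\quad(t>n).
\end{align*}
Then $|f_t|\le1$, $V_T\le3$ and $D_T+1\le6n$, so the right side of \eqref{target} is $\tO(n^{2/3})$. The regret of {\bf AOMD} is at least $n^{5/6}/13$.
\end{proposition}

\subsection{Restarting without Doubling}

To repair {\bf AOMD}, keep $L_i=3R$ in every epoch and start all four counters from $0$. With $\kappa\triangleq5R^2/\gamma$, the test \eqref{test} becomes
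\begin{align}\label{newtest}
C>\kappa\qquad\text{and}\qquad(\Delta V)^2>\kappa^3D.
\end{align}
The step size restarts with the counters. That is, in an epoch that begins at round $k$,
\begin{align}\label{newstep}
\eta_t^{-1}=\frac{\sqrt{S_{t-1}}+\sqrt{S_{t-2}}}{3R},\qquad S_t\triangleq\sum_{s=k}^te_s^2.
\end{align}
Empty sums are $0$, and when $\eta_t^{-1}=0$ the updates \eqref{omd} minimize linear functions. Like {\bf AOMD}, this learner sees the losses only through $\nabla_t$, $c_t$ and $v_t$.

\begin{theorem}\label{repair}
Under \eqref{bregman}, the updates \eqref{omd} with restart test \eqref{newtest} and step size \eqref{newstep} satisfy
\begin{align*}
\Reg_T\le\big(11R+2\kappa^{3/2}\big)\Big(\sqrt{D_T}+\kappa^{-1/2}\min\Big\{\sqrt{D_TC_T},\ (D_TTV_T)^{1/3}\Big\}\Big).
\end{align*}
\end{theorem}

The proof begins with the standard analysis of {\bf OMD} from \cite{rs} and \cite[Lemma 1]{jrss}, which we derive in full. Freezing the comparator on a block is due to \cite{besbes}, and summing over adaptive restarts by H\"older's inequality is familiar from non-stationary bandits \cite{chen}.

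\section{Conclusion}

The bound \eqref{target} follows from a one-round inequality and a recursion for a single price, with no mirror map, batching, epochs or ensemble. The original {\bf AOMD} does not satisfy this bound, but it does once its scale is held fixed and its step size is restarted from zero deviation. We have treated only regret against the minimizers, which is the subject of \cite[Theorem 3]{jrss}, and not the applications to strategies and games in that paper.

\section*{Appendix: Proofs}

\noindent\textbf{\emph{Proof of Lemma \ref{step}}}. Write $y=x_{t-1}^*$. For any $u\in\X$,
\begin{align*}
f_t(x_t)-f_t(u)&\le\inner{\nabla_t-M_t,x_t-u}+\inner{M_t,x_t-u}\\
&\le e_t\norm{x_t-u}+\lambda_t\big(\norm{u-y}-\norm{x_t-y}\big)\\
&\le(e_t-\lambda_t)\norm{x_t-u}+2\lambda_t\norm{u-y},
\end{align*}
by convexity, by \eqref{action}, and by the triangle inequality. The first term of the last line is at most $\rho(e_t-\lambda_t)_+$. Taking $u=x_t^*$ gives the claim with $\lambda_tc_t$ in place of $a_t$. Taking $u=y$ gives it with $v_t$ in place of $a_t$, because
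\begin{align}\label{stale}
f_t(y)\le f_{t-1}(y)+v_t\le f_{t-1}(x_t^*)+v_t\le f_t(x_t^*)+2v_t.
\end{align}
The lemma is the smaller of these two bounds. \hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{main}}}. Let $\mu_t=\max\{\lambda_t,e_t\}$ and $A=\sum_{t=1}^Ta_t$. If $\lambda_t\ge0$, then $0\le a_t\le\rho\lambda_t$. By induction, $0\le\lambda_{t+1}\le\mu_t$ for all $t$.

The update says that $\rho(e_t-\lambda_t)_+=\rho(\lambda_{t+1}-\lambda_t)+a_t$. Summing Lemma~\ref{step} over $t$ therefore gives
\begin{align*}
\Reg_T\le\rho\lambda_{T+1}+3A.
\end{align*}
The update also gives
\begin{align*}
\lambda_{t+1}^2\le\mu_t\lambda_{t+1}=\mu_t^2-\mu_ta_t/\rho\le\lambda_t^2+e_t^2-\lambda_ta_t/\rho,
\end{align*}
which sums to $\lambda_{T+1}^2+\rho^{-1}\sum_t\lambda_ta_t\le D_T$. Hence $\lambda_{T+1}\le\sqrt{D_T}$, and by $a_t\le\lambda_tc_t$ and Cauchy--Schwarz,
\begin{align*}
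A\le\sum_{t=1}^T\sqrt{\lambda_ta_t}\,\sqrt{c_t}\le\sqrt{\rho D_TC_T}.
\end{align*}
Since $a_t\le v_t$, we also have $A\le V_T$, which proves \eqref{strong}. Finally, \eqref{weak} follows from $\min\{p,q\}\le(p^2q)^{1/3}$ for $p,q\ge0$ and from $C_T\le\rho T$. \hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Proposition \ref{counter}}}. For $2\le t\le n$ we have $c_t=1$ and $v_t=2/n$. Also $v_{n+1}\le1+1/n$, and $v_t=0$ afterwards. Thus $V_T\le3$. Moreover $D_T+1=1/n+4n+1\le6n$.

We first show that the scale is large by round $n$. Suppose that epoch $i$ contains exactly $m+2$ of the first $n$ rounds, with $m\ge1$. After $m+1$ of them the test \eqref{test} was false, while $\Delta\ge m$, $C\ge m$, $V\ge2m/n$ and $D\le2$. Since $1\le m\le n$,
\begin{align*}
L_i^2\ge\min\big\{m,\ (2m^2/n)^{2/3}2^{-1/3}\big\}\ge(m^2/n)^{2/3},\qquad\text{so}\qquad m\le\sqrt n\,L_i^{3/2}.
\end{align*}
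As $L_i>2$, every epoch $i$ contains at most $2\sqrt n\,L_i^{3/2}$ of the first $n$ rounds. Let round $n$ lie in epoch $j$. Summing the geometric series over $i\le j$ gives $n\le4\sqrt n\,L_j^{3/2}$, that is, $L_j\ge(n/16)^{1/3}$.

The scale never decreases and the counter $D$ never exceeds $6n$. Hence, for every $t>n$,
\begin{align*}
\eta_t\ge\frac{(n/16)^{1/3}}{2\sqrt{6n}}\ge\frac{n^{-1/6}}{13}.
\end{align*}
In these $n$ rounds $M_t=-1$, so $f_t(x_t)-f_t(x_t^*)=x_t=\min\{1,\hat x_{t-1}+\eta_t\}\ge n^{-1/6}/13$. The first $n$ rounds contribute nonnegative regret, and the claim follows. \hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{repair}}}. Suppose that rounds $1,\ldots,T$ form $N$ nonempty epochs, and let $\Delta_{(i)},C_{(i)},V_{(i)},D_{(i)}$ be the final counters of epoch $i$. Fix an epoch $i$, with rounds $k,\ldots,\ell$. For $k\le t\le\ell+1$, let $\beta_t=(\sqrt{S_{t-1}}+\sqrt{S_{t-2}})/(3R)$ as in \eqref{newstep}. These numbers are nondecreasing and at most $2\sqrt{D_{(i)}}/(3R)$.

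\emph{One interval.} If $z$ minimizes $\inner{g,\cdot}+\beta\Dr(\cdot,y)$ on $\X$, with $\beta\ge0$, then first-order optimality gives
\begin{align*}
\inner{g,z-u}\le\beta\inner{\nabla\Rz(z)-\nabla\Rz(y),u-z}=\beta\big(\Dr(u,y)-\Dr(u,z)-\Dr(z,y)\big)
\end{align*}
for all $u\in\X$. Apply this to the first two terms on the right of
\begin{align*}
\inner{\nabla_t,x_t-u}=\inner{\nabla_t,\hat x_t-u}+\inner{M_t,x_t-\hat x_t}+\inner{\nabla_t-M_t,x_t-\hat x_t}.
\end{align*}
With $d_t=\norm{x_t-\hat x_t}$, so that $d_t^2/2\le\Dr(\hat x_t,x_t)\le R^2$, we obtain
\begin{align}\label{onestep}
f_t(x_t)-f_t(u)\le\beta_t\big(\Dr(u,\hat x_{t-1})-\Dr(u,\hat x_t)\big)+e_td_t-\beta_td_t^2/2.
\end{align}
The inequality $e_td_t\le e_t^2/(2\beta_{t+1})+\beta_{t+1}d_t^2/2$ gives
\begin{align*}
e_td_t-\beta_td_t^2/2\le\tfrac{3R}{2}\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)+R^2(\beta_{t+1}-\beta_t),
\end{align*}
where both sides vanish if $\beta_{t+1}=0$. Now sum \eqref{onestep} over an interval $\{p,\ldots,q\}$ of the epoch, with comparators $u_t$ of path length $P=\sum_{t=p+1}^q\norm{u_t-u_{t-1}}$. By \eqref{bregman}, for $p<t\le q$,
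\begin{align*}
\beta_t\Dr(u_t,\hat x_{t-1})-\beta_{t-1}\Dr(u_{t-1},\hat x_{t-1})\le R^2(\beta_t-\beta_{t-1})+\gamma\beta_t\norm{u_t-u_{t-1}},
\end{align*}
so the divergence terms total at most $\beta_q(R^2+\gamma P)$. The other terms total at most $\frac{3R}{2}\sqrt{D_{(i)}}+R^2\beta_{q+1}$. Therefore
\begin{align}\label{interval}
\sum_{t=p}^q\big(f_t(x_t)-f_t(u_t)\big)\le(3R+\gamma P/R)\sqrt{D_{(i)}}.
\end{align}

\emph{One epoch.} By \eqref{interval} with $p=q=\ell$, the last round has regret at most $3R\sqrt{D_{(i)}}$. If $\ell>k$, then \eqref{newtest} was false after round $\ell-1$, and the counters at that time fall into one of two cases.
\begin{itemize}
\item If $C\le\kappa$, take $u_t=x_t^*$ in \eqref{interval}. Rounds $k,\ldots,\ell-1$ have regret at most $8R\sqrt{D_{(i)}}$.
\item If $\Delta V\le\kappa^{3/2}\sqrt D$, take $u_t=x_k^*$. On these $\Delta$ rounds $\sup_{\X}|f_t-f_k|\le V$, so $f_t(x_k^*)-f_t(x_t^*)\le2V$ as in \eqref{stale}. Their regret is at most $3R\sqrt{D_{(i)}}+2\Delta V\le(3R+2\kappa^{3/2})\sqrt{D_{(i)}}$.
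\end{itemize}
In all cases the epoch has regret at most $(11R+2\kappa^{3/2})\sqrt{D_{(i)}}$.

\emph{All epochs.} For the final epoch we use $D_{(N)}\le D_T$. Every epoch $i<N$ satisfies \eqref{newtest} at its end, so
\begin{align*}
\sqrt{\kappa D_{(i)}}\le\min\Big\{\sqrt{D_{(i)}C_{(i)}},\ \big(D_{(i)}\Delta_{(i)}V_{(i)}\big)^{1/3}\Big\}.
\end{align*}
By the Cauchy--Schwarz and H\"older inequalities, the right sides sum to at most $\min\{\sqrt{D_TC_T},(D_TTV_T)^{1/3}\}$. Adding the regrets of the epochs proves the theorem. \hfill$\blacksquare$

\end{document}
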